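\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\de}{\mathrm{d}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\DD}{\mathbb{D}_{\tau,n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Goodness-of-fit tests without smoothness bounds]{Goodness-of-fit tests without smoothness bounds for reversible diffusions with known volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We test a simple hypothesis on the drift of a stationary reversible $d$-dimensional diffusion with unit diffusion matrix, sampled $n$ times with a step $\Delta$ below a fixed constant. The null model is smooth and satisfies a Poincar\'e inequality. Under the alternative, the invariant density stays within a constant factor of the null one, but it may oscillate arbitrarily fast. With independent data no test is uniformly consistent over such a class. We show that a corrected realized variance is an empirical $L^2$-distance between the true and the hypothesized drift, and that it gives a uniformly consistent test. For a fixed step and $n\ge d$, the minimax separation rate in $\chi^2$-divergence is $\sqrt{d/n}$. For a scalar mean-reverting null it is $n^{-1/2}+(n\Delta)^{-1}$, uniformly in the step. For finely sampled periodic models with $d\geq 5$ and drifts of Sobolev smoothness $s$, the rate in $L^2$-distance is the classical one with $d$ replaced by $\min\{d,4s+4\}$.
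\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard $d$-dimensional Brownian motion and let $X=(X_t)_{t\ge0}$ solve
\begin{equation}\label{sde}
\de X_t=b(X_t)\,\de t+\de W_t,\qquad b=\tfrac12\nabla\log\pi,\qquad X_0\sim\pi,
\end{equation}
where $\pi$ is an unknown positive probability density. The process is stationary and reversible. A stationary scalar diffusion with a known, smooth, bounded and positive diffusion coefficient takes this form after the Lamperti transform. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, and $T=n\Delta\geq 1$ is the time horizon. The step $\Delta$ may be fixed or may tend to zero at any speed. For a given drift $b_0=\frac12\nabla\log\pi_0$ we study the problem
$$H_0:b=b_0\quad\text{vs}\quad H_1:b\neq b_0 .$$

For parametric alternatives, Kitagawa and Uchida \cite{KU} built likelihood ratio, Wald and score tests on Kessler's quasi-likelihood \cite{Ke}, under a balance condition $n\Delta^p\to0$. De Gregorio and Iacus \cite{DGI} proposed to measure the departure from $H_0$ by an empirical $L^2$-distance between quasi-loglikelihoods, and obtained a $\chi^2$ limit. Their distance needs a parametric model for the alternative, and its limit in probability depends on the diffusion parameter only \cite[Theorem 2]{DGI}. For the drift, the natural squared $L^2$-distance is
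$$D(\pi):=\int|b-b_0|^2\,\pi\,\de x,$$
the mean quadratic variation per unit time of the loglikelihood ratio. We ask whether this quantity has an empirical version which needs no model for $b$, and what such a statistic can detect.

Nonparametric tests for discretely observed diffusions have been proposed in \cite{AS,GK,CGT,Kr,MNN}, among others. Their power is studied against fixed alternatives, local sequences or smoothness classes. Brutsche and Rohde \cite{BR} found sharp separation constants for H\"older drifts when a scalar path is observed continuously. Minimax estimation from discrete data is treated in \cite{GHR,Ch}, again over smoothness classes. For drifts that are smooth enough in relation to $d$, continuous observation of \eqref{sde} is asymptotically equivalent to a Gaussian experiment \cite{DR}.

For independent data and for Gaussian white noise, two obstacles are well known. Without a regularity bound no test is uniformly consistent in a strong distance \cite{Ba,IS}. With smoothness $s$, the squared separation rate is $n^{-4s/(4s+d)}$, and the exponent vanishes as $d$ grows \cite{IS,APS}.

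We prove that neither obstacle is present in the model \eqref{sde}. Suppose that $b_0$ is smooth, that $\pi_0$ satisfies a Poincar\'e inequality, and that $\Delta$ is below a constant determined by these two conditions. The alternatives satisfy $K^{-1}\le\pi/\pi_0\le K$, and no bound is imposed on any derivative or modulus of continuity of $\pi/\pi_0$. Let $\chi^2(\pi):=\int(\pi-\pi_0)^2/\pi_0$. Our results are the following.
\begin{itemize}
\item One explicit statistic detects all alternatives with $\chi^2(\pi)\ge C\sqrt{d/T}$. For $n\ge d$, no test detects all those with $\chi^2(\pi)\ge c\sqrt{d/n}$ (Theorem \ref{thm:dim}). At a fixed step, the required sample size is therefore linear in the dimension. Over the same class $\pi$ cannot be estimated uniformly consistently (Proposition \ref{prop:no}).
\item For a scalar mean-reverting null, the separation rate in $\chi^2$ is $n^{-1/2}+T^{-1}$. It is the parametric rate exactly when $n\Delta^2$ stays bounded. For periodic models we find the rate in every dimension, up to a factor $\sqrt{\log T}$ when $d=4$ (Theorem \ref{thm:freq}).
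\item For periodic models with $d\ge5$, drifts of smoothness $s$ and a small enough step, the separation rate in $D$ is $T^{-4s/(4s+d_*)}$ with $d_*=\min\{d,4s+4\}$ (Theorem \ref{thm:drift}).
\end{itemize}

The reason is that a rough potential slows a reversible diffusion down, so that oscillations too fine to be located still lower the realized variance. This effect is classical in homogenization \cite{BLP,KV,DFGW}, and its consequences for parametric estimation are studied in \cite{PS}. What we add is an exact correction which turns it into a two-sided bound for the distance from a given null model, with constants free of the dimension, together with the resulting minimax theory. A distant analogue is testing with conditional samples, where the sample size does not depend on the size of the domain \cite{CRS}. There, however, the statistician chooses the queries.

The diffusion coefficient must be the same under both hypotheses. Proposition \ref{prop:no} shows that uniform consistency is lost as soon as its scale is unknown.

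Section \ref{not} lists the notation and the assumptions. Section \ref{prel} introduces the correction of the realized variance, and Section \ref{test} studies the resulting statistic. The separation rates are stated in Section \ref{minimax}. Section \ref{proofs} contains the proofs.

\section{Notations and assumptions}\label{not}

We use the following notation.
\begin{itemize}
\item The state space $\mathbb X$ is $\re^d$ or $\mathbb T^d=\re^d/\mathbb Z^d$. In the second case, functions on $\mathbb X$ are periodic functions on $\re^d$, $X_0$ has density $\pi$ on $[0,1)^d$, and $X$ is still observed in $\re^d$.
\item $|\cdot|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix. A prime denotes transposition, and $\nabla\varphi$ is the Jacobian of a vector field $\varphi$.
\item $\pi(f):=\int_{\mathbb X}f\pi\,\de x$. The scalar product and the norm of $L^2(\pi)$, also for vector or matrix valued functions, are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. The index $0$ refers to $\pi_0$.
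\item $E_\pi$ is the expectation under \eqref{sde}, and $\bP_\pi^\Delta$ is the law of the sample.
\item $\cL:=-\frac12\dv\nabla-b\cdot\nabla$ is self-adjoint in $L^2(\pi)$, with $\langle f,\cL f\rangle_\pi=\frac12\|\nabla f\|_\pi^2$, and $P_t:=e^{-t\cL}$. Under $H_0$ we write $\cL_0$ and $P_t^0$. These operators act on vector fields componentwise.
\item $u:=b-b_0$ and $w:=\pi/\pi_0-1$, so that $D(\pi)=\|u\|_\pi^2$ and $\chi^2(\pi)=\|w\|_0^2$.
\item $\cA\varphi:=\frac12\dv\varphi+b_0\cdot\varphi$ is the Stein operator of $\pi_0$.
\item Unless otherwise stated, the positive constants $c,C$ depend only on the number $K$ below, and not on $d$. We write $x\asymp y$ for $cy\le x\le Cy$.
\end{itemize}

Fix $K\ge2$. The following assumptions are in force throughout.
\begin{itemize}
\item[$A_1$.] (Smooth null) $b_0$ is infinitely differentiable, with bounded derivatives of every positive order. For each unit vector $e$ we have $|\nabla(e\cdot b_0)|\le K$ and $|\nabla^2(e\cdot b_0)|\le K$.
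\item[$A_2$.] (Poincar\'e inequality) $\Var_{0}(f)\le K\|\nabla f\|_0^2$ for all smooth $f$ on $\mathbb X$.
\item[$A_3$.] (Alternatives) $\pi$ belongs to the class $\cP$ of densities with $K^{-1}\le\pi/\pi_0\le K$ and $\pi/\pi_0\in C_b^\infty(\mathbb X)$.
\end{itemize}

The condition $\pi/\pi_0\in C_b^\infty$ is only qualitative: no derivative of $\pi/\pi_0$ enters any constant. It ensures that $P_t$ preserves the smooth functions whose derivatives have polynomial growth. By $A_2$ all moments of $\pi$ are finite, so such functions can be integrated by parts. In particular
\begin{equation}\label{stein}
\langle u,\varphi\rangle_\pi=\tfrac12\langle\nabla w,\varphi\rangle_0=-\pi(\cA\varphi).
\end{equation}
The spectral gap of $\cL_0$ is at least $1/(2K)$. By comparison of the quadratic forms, that of $\cL$ is at least $1/(2K^3)$. On $\cP$, the divergence $\chi^2$ is equivalent to the squared Hellinger distance, and $D(\pi)\asymp\|\nabla w\|_0^2$.

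The following null models satisfy $A_1$ and $A_2$:
\begin{itemize}
\item the Ornstein--Uhlenbeck process, $b_0(x)=-\vartheta x$ with $\vartheta>0$, where $K$ depends on $\vartheta$ only;
\item every scalar drift with bounded derivatives of all positive orders which is mean reverting, in the sense that for some $c_0,C_0>0$
\begin{equation}\label{revert}
x\,b_0(x)\le-c_0x^2+C_0,\qquad x\in\re;
\end{equation}
\item $d$ independent copies of such a scalar model, with $K$ independent of $d$;
\item every smooth positive density on $\mathbb T^d$.
\end{itemize}

\section{Preliminaries on the realized variance}\label{prel}

For a vector field $v\in L^2(\pi)$ and $t>0$ put
$$
[v]_t^2:=E_\pi\Big|\int_0^tv(X_s)\,\de s\Big|^2=\langle v,\Psi_tv\rangle_\pi,\qquad \Psi_t:=2\int_0^t(t-s)P_s\,\de s .
$$
As self-adjoint operators, $0\le\Psi_s\le\Psi_t$ for $s\le t$.

We recall a standard consequence of reversibility \cite{LZ,DFGW}. Let $I_t:=\int_0^tb(X_s)\de s$, so that $W_t=X_t-X_0-I_t$. Time reversal on $[0,t]$ preserves $I_t$ and changes the sign of $X_t-X_0$. Hence $\widehat W_t:=X_0-X_t-I_t$ has the same law as $W_t$, and
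\begin{equation}\label{LZ}
X_t-X_0=\tfrac12(W_t-\widehat W_t),\qquad I_t=-\tfrac12(W_t+\widehat W_t).
\end{equation}
The parallelogram law gives
\begin{equation}\label{sumrule}
E_\pi|X_t-X_0|^2=td-[b]_t^2 .
\end{equation}

For fixed $\pi$ and small $t$ the deficit $[b]_t^2$ is close to $t^2\|b\|_\pi^2$. By \eqref{stein},
$$D(\pi)=\|b\|_\pi^2+\pi(|b_0|^2+\dv b_0).$$
This is the identity behind score matching \cite{Hy}, where $\|b\|^2_\pi$ is an unknown constant. Here \eqref{sumrule} makes that constant observable. It suggests comparing a squared increment with $td+t^2(|b_0|^2+\dv b_0)(X_0)$.

To work at a fixed step and uniformly over $\cP$, we need an exact version of this centering. Let $J_t$ be the Jacobian of $P_t^0b_0$ and define
\begin{equation}\label{omega}
\begin{gathered}
g_t:=2\int_0^t(t-s)P_s^0b_0\,\de s,\qquad h_t:=2g_t+\int_0^tJ_r'\,g_{t-r}\,\de r,\\
\omega_t:=td-b_0\cdot g_t+\cA h_t .
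\end{gathered}
\end{equation}
The function $\omega_t$ depends on the null model only. Its first terms in $t$ are $td+t^2(|b_0|^2+\dv b_0)$.

\section{Test statistics}\label{test}

Let $\tau\le1$ be a multiple of $\Delta$ and let $N:=\lfloor T/\tau\rfloor$. Our empirical $L^2$-distance is
$$
\DD:=\frac1{N\tau^2}\sum_{i=1}^N\zeta_i,\qquad \zeta_i:=\omega_\tau(X_{(i-1)\tau})-|X_{i\tau}-X_{(i-1)\tau}|^2 .
$$
It involves no estimator of $b$ or of $\pi$. Its target is the distance between the drifts at time resolution $\tau$,
$$D_\tau(\pi):=\frac{[u]_\tau^2}{\tau^2}=E_\pi\Big|\frac1\tau\int_0^\tau(b-b_0)(X_s)\,\de s\Big|^2,$$
which tends to $D(\pi)$ as $\tau\to0$.

\begin{theorem}\label{thm:main}
Assume $A_1$--$A_3$. There is $\tau_0\in(0,1/(4K)]$, depending only on $K$, such that for $\tau\le\tau_0$
\begin{gather}
|E_\pi\DD-D_\tau(\pi)|\le C\tau D_\tau(\pi)\le\tfrac12D_\tau(\pi),\label{mean}\\
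D_\tau(\pi)\asymp\big\langle w,\cL_0(1+\tau\cL_0)^{-1}w\big\rangle_0,\label{equiv}\\
\Var_\pi(\DD)\le\frac{Cd}{T\tau}\min\Big\{\frac1\tau,\ d+D_\tau(\pi)\Big\}.\label{var}
\end{gather}
In particular $E_0\DD=0$ and $c\chi^2(\pi)\le D_\tau(\pi)\le C\chi^2(\pi)/\tau$.
\end{theorem}

Since the centering is exact, the statistic is asymptotically distribution free without a balance condition.

\begin{theorem}\label{thm:clt}
Assume $A_1$ and $A_2$, with $d$ and $b_0$ fixed. Under $H_0$, if $\tau\to0$ and $T\ge1$, then $\tau\sqrt{N/(2d)}\;\DD$ converges in distribution to a standard normal variable.
\end{theorem}

\begin{remark}
Take $\tau=\Delta\to0$ and reject $H_0$ when the normalized statistic exceeds a normal quantile. If $n\Delta^2\to\infty$, Theorem \ref{thm:main} shows that the power tends to one uniformly over $\{\pi\in\cP:\chi^2(\pi)\ge\rho\}$, for every $\rho>0$. The power comes from the discretization bias, which the condition $n\Delta^2\to0$ is meant to remove.
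\end{remark}

\begin{remark}
For $b_0(x)=-\vartheta x$, a direct computation from \eqref{omega} gives $h_\tau(x)=-2\tau(1-e^{-\vartheta\tau})x$ and
$$\omega_\tau(x)=\tau d\,e^{-\vartheta\tau}+2\{1-(1+\vartheta\tau)e^{-\vartheta\tau}\}|x|^2 .$$
Thus, for $\tau\le\tau_0$, the two moments $E_\pi|X_0|^2$ and $E_\pi[X_0\cdot X_\tau]$ distinguish the Ornstein--Uhlenbeck process from every other member of $\cP$.
\end{remark}

\section{Minimax analysis}\label{minimax}

The risk of a test $\phi$ against a set $\mathcal H$ of alternatives is $E_0\phi+\sup_{\pi\in\mathcal H}E_\pi(1-\phi)$. Let $\mathcal R(\mathcal H)$ be its infimum over all tests based on the sample. We call $\rho=\rho(n,\Delta)$ the \emph{separation rate} in $\chi^2$ over $\cP$ if, for every $\alpha\in(0,1)$, there are $c_\alpha,C_\alpha,T_\alpha>0$, not depending on $n$ and $\Delta$, such that for $T\ge T_\alpha$
$$
\mathcal R(\{\pi\in\cP:\chi^2(\pi)\ge C_\alpha\rho\})\le\alpha,\qquad
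\mathcal R(\{\pi\in\cP:\chi^2(\pi)\ge c_\alpha\rho\})\ge1-\alpha .
$$
Rates in $D$, or over a subclass of $\cP$, are defined in the same way.

\begin{theorem}\label{thm:dim}
Assume $A_1$--$A_3$ and $\Delta\le\tau_0$. For each $\alpha\in(0,1)$ the following holds, with constants depending only on $K$ and $\alpha$.
\begin{itemize}
\item[(i)] Let $\tau\in[\tau_0/2,\tau_0]$. The test that rejects when $\DD>C_\alpha'\sqrt{d/T}$ has risk at most $\alpha$ against $\{\pi\in\cP:\chi^2(\pi)\ge C_\alpha\sqrt{d/T}\}$.
\item[(ii)] Every test has risk at least $1-\alpha$ against $\{\pi\in\cP:\chi^2(\pi)\ge c_\alpha\min(1,\sqrt{d/n})\}$.
\end{itemize}
\end{theorem}

For a fixed step and $n\geq d$ the two bounds match in both $n$ and $d$. When $\Delta\to0$, we obtain the optimal rate by combining $\DD$ with a projection statistic for the low frequencies. In the next two theorems the constants may depend on $d$ and $b_0$.

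\begin{theorem}\label{thm:freq}
Assume $A_1$--$A_3$ and $\Delta\le\tau_0$. The separation rate in $\chi^2$ over $\cP$ is
$$
\begin{cases}
n^{-1/2}+T^{-1},&\text{if $\mathbb X=\re$ and \eqref{revert} holds, or if $\mathbb X=\mathbb T^d$ and $d\le3$},\\
n^{-1/2}+T^{-d/(2d-4)},&\text{if $\mathbb X=\mathbb T^d$ and $d\ge5$}.
\end{cases}
$$
On $\mathbb T^4$ the lower bound holds with $n^{-1/2}+T^{-1}$ and the upper bound with $n^{-1/2}+T^{-1}\sqrt{\log T}$.
\end{theorem}

The distance $D$ is stronger than $\chi^2$, and we study it over Sobolev balls.

\begin{theorem}\label{thm:drift}
Assume $A_1$--$A_3$, $\mathbb X=\mathbb T^d$ and $d\ge5$. Let $s,R>0$ and $d_*:=\min\{d,4s+4\}$. If $\Delta\le T^{-4/(4s+d_*)}$, the separation rate in $D$ over $\{\pi\in\cP:\|b-b_0\|_{H^s}\le R\}$ is
$$T^{-4s/(4s+d_*)} .$$
The lower bound remains true if the whole path on $[0,T]$ is observed.
\end{theorem}

For $d>4s+4$ this rate equals $T^{-s/(2s+1)}$. It is polynomially faster than the white noise rate, and its exponent does not depend on $d$.

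Finally, both the dynamics and the knowledge of the diffusion coefficient are needed, and the phenomenon does not extend to estimation.

\begin{proposition}\label{prop:no}
Assume $A_1$--$A_3$ and let $\mathcal H:=\{\pi\in\cP:\chi^2(\pi)\ge1/100\}$. The following holds for all $n$ and $\Delta$.
\begin{itemize}
\item[(i)] If the observations are independent with density $\pi$, every test has risk at least one against $\mathcal H$.
\item[(ii)] Every test has risk at least one against the stationary diffusions $\de X_t=\beta^2b(X_t)\de t+\beta\,\de W_t$ with $\pi\in\mathcal H$ and $\beta\in[1,2]$.
\item[(iii)] In the model \eqref{sde}, every estimator $\hat w$ satisfies $\sup_{\pi\in\cP}\bP_\pi^\Delta(\|\hat w-w\|_0\ge1/20)\ge1/2$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{proofs}

We begin with two lemmas. The first one concerns the null model only.

\begin{lemma}\label{lem:flow}
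For $t\le1$ and every smooth vector field $\varphi$,
\begin{equation}\label{mult}
|P_t^0b_0|\le C(|b_0|+\sqrt d),\qquad |J_t'\varphi|\le C|\varphi|,\qquad|\nabla(J_t'\varphi)|\le C(|\varphi|+|\nabla\varphi|).
\end{equation}
Moreover $\pi_0(|b_0|^2)\le Cd$, $\pi_0(|b_0|^4)\le Cd^2$ and $\|\omega_t-td\|_0\le Ct^2d$.
\end{lemma}

\begin{proof}
Let $X^x$ be the null process started at $x$. By Gronwall's lemma $E|X_t^x-x|\le C(|b_0(x)|+\sqrt d)$, which gives the first bound. The Jacobian $G_{s,t}$ of the flow from time $s$ to time $t$ has operator norm at most $e^K$. For a unit vector $e$ and $f=e\cdot b_0$, differentiation in $x$ gives $\nabla[f(X^x_t)]=G_{0,t}'\nabla f(X_t^x)$ and
$$
\nabla^2[f(X_t^x)]=G_{0,t}'\nabla^2f(X_t^x)G_{0,t}+\int_0^tG_{0,s}'\,\nabla^2(p_s\cdot b_0)(X_s^x)\,G_{0,s}\,\de s,
$$
where the vector $p_s:=G_{s,t}'\nabla f(X_t^x)$ is held fixed. By $A_1$, the gradient and the Hessian of $e\cdot P_t^0b_0$ have norm at most $C$. This proves the other two bounds in \eqref{mult}.

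Since $\pi_0(\cA b_0)=0$, we have $\pi_0(|b_0|^2)=-\frac12\pi_0(\dv b_0)\le Kd/2$. By $A_2$, $\Var_0(|b_0|^2)\le4K^3\pi_0(|b_0|^2)$. Finally, \eqref{mult} gives $|g_t|+|\nabla g_t|+|h_t|+|\nabla h_t|\le Ct^2(|b_0|+\sqrt d)$. As $|\dv h_t|\le\sqrt d\,|\nabla h_t|$, we obtain $|\omega_t-td|\le Ct^2(|b_0|^2+d)$.
\end{proof}

The second lemma, together with \eqref{stein}, identifies $D_\tau^{1/2}$ with a Stein discrepancy (compare \cite{GM}).

\begin{lemma}\label{lem:dual}
Let $\|v\|_{-1,t}:=\sup\{\langle v,\varphi\rangle_\pi:\|\varphi\|_\pi^2+\frac t2\|\nabla\varphi\|_\pi^2\le1\}$. Then
$$t^2\|v\|_{-1,t}^2\le[v]_t^2\le2t^2\|v\|_{-1,t}^2 .$$
Consequently $[J_rv]_t\le C[v]_t$ for $r,t\le1$.
\end{lemma}

\begin{proof}
We have $\|v\|_{-1,t}^2=\langle v,(1+t\cL)^{-1}v\rangle_\pi$ and $\Psi_t=t^2\psi(t\cL)$, where $\psi(z)=2(e^{-z}-1+z)/z^2$. The inequalities $\frac{2-z}{2+z}\le e^{-z}\le\frac1{1+z}$ for $z\ge0$ give $\frac1{1+z}\le\psi(z)\le\frac2{1+z}$. The last claim follows from $\langle J_rv,\varphi\rangle_\pi=\langle v,J_r'\varphi\rangle_\pi$ and \eqref{mult}.
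\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, formulas \eqref{mean} and \eqref{equiv}]
Put $v_r:=J_ru=(\cL_0-\cL)P_r^0b_0$. Duhamel's formula reads $P_sb_0=P_s^0b_0+\int_0^sP_{s-r}v_r\,\de r$. Integrating it against $2(t-s)\,\de s$ gives
\begin{equation}\label{duhamel}
\Psi_tb_0=g_t+\int_0^t\Psi_{t-r}v_r\,\de r .
\end{equation}
Expand $[b]_\tau^2=[u]_\tau^2+2\langle u,\Psi_\tau b_0\rangle_\pi+\langle b_0,\Psi_\tau b_0\rangle_\pi$ and insert \eqref{duhamel} in the last two terms. In the resulting term $\langle b_0,\Psi_{\tau-r}v_r\rangle_\pi=\langle\Psi_{\tau-r}b_0,v_r\rangle_\pi$, insert \eqref{duhamel} once more. By the definition of $h_\tau$,
$$[b]_\tau^2=[u]_\tau^2+\pi(b_0\cdot g_\tau)+\langle u,h_\tau\rangle_\pi+\mathcal E,$$
where
$$
\mathcal E:=2\int_0^\tau\langle u,\Psi_{\tau-r}v_r\rangle_\pi\,\de r+\iint_{r,s\ge0,\ r+s\le\tau}\langle v_s,\Psi_{\tau-r-s}v_r\rangle_\pi\,\de r\,\de s .
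$$
Now \eqref{stein}, \eqref{sumrule} and \eqref{omega} give the exact identity
$$E_\pi\zeta_1=[u]_\tau^2+\mathcal E .$$
For $t\le\tau$, the Cauchy--Schwarz inequality and $0\le\Psi_t\le\Psi_\tau$ yield $|\langle v,\Psi_t\tilde v\rangle_\pi|\le[v]_\tau[\tilde v]_\tau$. By Lemma \ref{lem:dual}, $[v_r]_\tau\le C[u]_\tau$. Hence $|\mathcal E|\le C\tau[u]_\tau^2$, and \eqref{mean} follows for $\tau_0$ small enough.

For \eqref{equiv}, two integrations by parts give the Bochner identity
$$\|\cA\varphi\|_0^2=\tfrac14\pi_0\big(\tr[(\nabla\varphi)^2]\big)-\tfrac12\pi_0(\varphi'\,\nabla b_0\,\varphi)$$
for smooth $\varphi$ with compact support in $\mathbb X$. Since $\cA\nabla f=-\cL_0f$, it implies
\begin{equation}\label{bochner}
\|\cA\varphi\|_0^2\le C(\|\varphi\|_0^2+\|\nabla\varphi\|_0^2),\qquad\|\nabla^2f\|_0^2\le4\|\cL_0f\|_0^2+2K\|\nabla f\|_0^2 .
\end{equation}
The second bound extends to the domain of $\cL_0$, because $C_c^\infty(\mathbb X)$ is a core \cite{BGL}. Take $f:=(1+\tau\cL_0)^{-1}w$. The right-hand side of \eqref{equiv} equals
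$$Q:=\langle w,\cL_0f\rangle_0=\tfrac12\|\nabla f\|_0^2+\tau\|\cL_0f\|_0^2 .$$
For $\varphi=\nabla f$, \eqref{stein} gives $\langle u,\varphi\rangle_\pi=Q$, while $A_3$ and \eqref{bochner} give $\|\varphi\|_\pi^2+\frac\tau2\|\nabla\varphi\|_\pi^2\le CQ$. Thus $\|u\|_{-1,\tau}^2\ge cQ$. Conversely, $w=f+\tau\cL_0f$, so that for any $\varphi$
$$
\langle u,\varphi\rangle_\pi=\tfrac12\langle\nabla f,\varphi\rangle_0-\tau\langle\cL_0f,\cA\varphi\rangle_0\le CQ^{1/2}\big(\|\varphi\|_\pi^2+\tfrac\tau2\|\nabla\varphi\|_\pi^2\big)^{1/2}.
$$
Lemma \ref{lem:dual} now gives \eqref{equiv}. The comparison with $\chi^2(\pi)$ follows from $\pi_0(w)=0$ and the spectral gap of $\cL_0$.
\end{proof}

The variance bound needs two more lemmas.

\begin{lemma}\label{lem:one}
For $\tau\le\tau_0$ and $\pi\in\cP$ we have $\Var_\pi(\zeta_1)\le C\tau^2d$.
\end{lemma}

\begin{proof}
Let $\bar X$ solve the null equation with the same $X_0$ and $W$ as $X$. Put $\ell:=|X_\tau-X_0|$ and $\bar\ell:=|\bar X_\tau-X_0|$. The law of $\bar X$ has density $1+w(X_0)\le K$ with respect to the stationary null law. Since
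$$X_t-\bar X_t=\int_0^tu(X_s)\,\de s+\int_0^t\{b_0(X_s)-b_0(\bar X_s)\}\,\de s,$$
Gronwall's lemma in $L^2$ and \eqref{equiv} give
\begin{equation}\label{couple}
E_\pi(\ell-\bar\ell)^2\le C[u]_\tau^2\le C\tau\|w\|_0^2\le C\tau .
\end{equation}
By \eqref{LZ}, $\ell\le\max(|W_\tau|,|\widehat W_\tau|)$. Gaussian concentration therefore gives $E_\pi[\ell^4;\ell>4\sqrt{\tau d}]\le C\tau^2d^2e^{-cd}\le C\tau^2$. The same bound holds for $\bar\ell$, by comparison with the null law. Splitting according to whether $\max(\ell,\bar\ell)$ exceeds $4\sqrt{\tau d}$, we get
\begin{equation}\label{one1}
E_\pi(\ell^2-\bar\ell^2)^2\le64\,\tau d\,E_\pi(\ell-\bar\ell)^2+C\tau^2\le C\tau^2d .
\end{equation}

Under $H_0$, the variable $\ell$ is $C\tau$-Lipschitz in $X_0$ and $C\sqrt\tau$-Lipschitz in $W$ along Cameron--Martin directions. The Poincar\'e inequality for the product of $\pi_0$ and Wiener measure gives $\Var_0(\ell^2)\le C\tau E_0\ell^2$. By \eqref{sumrule},
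\begin{equation}\label{one2}
\Var_\pi(\bar\ell^2)\le K\Var_0(\ell^2)\le C\tau^2d .
\end{equation}

It remains to bound the variance of $\omega_\tau$, which we do by duality. As $\pi_0(\omega_\tau)=E_0\ell^2$, every $\pi\in\cP$ satisfies
$$
\langle w,\omega_\tau\rangle_0=E_\pi\zeta_1+E_\pi(\ell^2-\bar\ell^2)+\operatorname{Cov}_0(w(X_0),\ell^2).
$$
In absolute value, the first term is at most $C\tau\|w\|_0^2\le C\tau\|w\|_0$, by \eqref{mean} and \eqref{equiv}. The other two are at most $C\tau\sqrt d\,\|w\|_0$, by \eqref{couple}, \eqref{one2} and the Cauchy--Schwarz inequality. Every centered function in $C_b^\infty$ is a multiple of an admissible $w$, and these functions are dense among the centered elements of $L^2(\pi_0)$. Thus $\Var_\pi(\omega_\tau)\le K\Var_0(\omega_\tau)\le C\tau^2d$. Together with \eqref{one1} and \eqref{one2}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cond}
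Let $m(x):=E_\pi[\zeta_1\,|\,X_0=x]$. For $\tau\le\tau_0$ we have $\|m\|_\pi^2\le C\tau^3d\,(d+D_\tau(\pi))$. Under $H_0$ we have $\|m\|_0\le C\tau^2d$.
\end{lemma}

\begin{proof}
Let $m_1(t,x)$ and $m_2(t,x)$ be the conditional means, given $X_0=x$, of $X_t-x$ and of $|X_t-x|^2-td$. Then $m=\omega_\tau-\tau d-m_2(\tau)$ and $m_1(t)=\int_0^tP_sb\,\de s$. Both $m_1$ and $m_2$ vanish at $t=0$, and the backward equation gives
\begin{equation}\label{pde}
(\partial_t+\cL)m_1=b,\qquad(\partial_t+\cL)m_2=2(b\cdot m_1+\dv m_1).
\end{equation}
The first equation implies
\begin{equation}\label{energy}
\|m_1(t)\|_\pi^2+\int_0^t\|\nabla m_1(s)\|_\pi^2\,\de s=2\int_0^t\langle m_1(s),b\rangle_\pi\,\de s=[b]_t^2 .
\end{equation}
In the second one we use $\langle m_2,2b\cdot m_1+\dv m_1\rangle_\pi=-\langle\nabla m_2,m_1\rangle_\pi$, which removes $b$:
\begin{align*}
\frac{\de}{\de t}\|m_2\|_\pi^2&=-\|\nabla m_2\|_\pi^2-2\langle\nabla m_2,m_1\rangle_\pi+2\langle m_2,\dv m_1\rangle_\pi\\
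&\le\|m_1\|_\pi^2+\tau^{-1}\|m_2\|_\pi^2+\tau d\,\|\nabla m_1\|_\pi^2 .
\end{align*}
By Gronwall's lemma and \eqref{energy}, $\|m_2(\tau)\|_\pi^2\le C\tau d\,[b]_\tau^2$. Since $[b]_\tau\le[u]_\tau+\tau\|b_0\|_\pi$, the first claim follows from Lemma \ref{lem:flow}.

Under $H_0$, the same lemma gives $\|b_0\cdot m_1(t)+\dv m_1(t)\|_0\le Ctd$. Hence $\|m_2(\tau)\|_0\le C\tau^2d$ by \eqref{pde}, and the second claim follows.
\end{proof}

For $f\in L^2(\pi)$ and $\bar f=f-\pi(f)$, the spectral theorem and the inequality $\coth(z/2)\le1+2/z$ give
\begin{equation}\label{markov}
\Var_\pi\Big(\sum_{i=0}^{M-1}f(X_{it})\Big)\le M\big\langle\bar f,\big(1+2(t\cL)^{-1}\big)\bar f\big\rangle_\pi\le\frac{CM}t\Var_\pi(f),\qquad t\le1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}, formula \eqref{var}]
The variables $\zeta_i-m(X_{(i-1)\tau})$ are martingale differences. By \eqref{markov},
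$$\Var_\pi\Big(\sum_{i=1}^N\zeta_i\Big)\le2N\Var_\pi(\zeta_1)+CN\tau^{-1}\Var_\pi(m).$$
Moreover $\Var_\pi(m)\le\min\{\Var_\pi(\zeta_1),\|m\|_\pi^2\}$. By Lemmas \ref{lem:one} and \ref{lem:cond}, the variance of the sum is at most $CN\tau^2d\min\{\tau^{-1},d+D_\tau(\pi)\}$. Divide by $N^2\tau^4$ and use $N\tau\ge T/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write $\zeta_i=\tau d-|W_{i\tau}-W_{(i-1)\tau}|^2+e_i$. Under $H_0$ we have $E_0e_i=0$ by \eqref{mean}, and $E_0e_i^2=O(\tau^3)$ by Lemma \ref{lem:flow}. The conditional mean of $e_i$ given the past is $m(X_{(i-1)\tau})$, and $\|m\|_0=O(\tau^2)$ by Lemma \ref{lem:cond}. As in the previous proof, $E_0(\sum_ie_i)^2=O(N\tau^3)=o(N\tau^2)$. The leading terms are independent copies of $\tau(d-\chi^2_d)$, with variance $2\tau^2d$, and $N\to\infty$. The classical central limit theorem gives the result.
\end{proof}

Our upper bounds use Chebyshev's inequality in the following form. Say that a statistic \emph{measures $\theta$ with precision $\delta$} if its mean is $\theta(\pi)\ge0$, with $\theta(\pi_0)=0$, and its variance is at most $C\delta(\delta+\theta(\pi))$ on $\cP$. For $M\ge1$, the test that rejects when the statistic exceeds $M\delta$ then has risk at most $4C/M$ against $\{\theta\ge2M\delta\}$.

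The lower bound in Theorem \ref{thm:dim} rests on the next two lemmas. The first says that a random, rapidly oscillating alternative looks like the null process with a slower clock.

\begin{lemma}\label{lem:hom}
Let $0<\eta\le1/4$. There are a number $a\in[1-2\eta^2/d,\,1]$ and densities $\pi_k$, which belong to $\cP$ for large $k$, such that $\lim_k\chi^2(\pi_k)\ge\eta^2/4$ and, for all $n$ and $\Delta$,
$$\frac1M\sum_{k=M+1}^{2M}\bP^\Delta_{\pi_k}\longrightarrow\bP^{a\Delta}_{\pi_0}\quad\text{in total variation as }M\to\infty .$$
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\operatorname{co}$ be the cosine function rescaled to period one. For $y\in\mathbb T^d$ put
$$S(y):=d^{-1/2}\sum_{j=1}^d\operatorname{co}(y_j),\qquad\xi:=\sin S,\qquad r:=1+\eta\xi .$$
By symmetry $\int\xi=0$, and $\int\xi^2\ge\int S^2-\frac13\int S^4\ge\frac12-\frac14$. Define $\pi_k(x):=\pi_0(x)r(kx)/z_k$, with a normalizing constant $z_k$. By the Riemann--Lebesgue lemma, $z_k\to1$, $\pi_k\to\pi_0$ weakly and $\chi^2(\pi_k)\to\eta^2\int\xi^2$.

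The homogenized matrix $A$ is defined by $e'Ae=\min_\psi\int_{\mathbb T^d}r|e+\nabla\psi|^2$. The function $r$ is invariant under permutations and sign changes of the coordinates, so $A=aI$. The choice $\psi=0$ shows that $a\le1$. Since $r\ge\frac12$, Fourier series give, for each $j$,
$$
a\ge1+\min_\psi\Big\{2\eta\int\xi\,\partial_j\psi+\frac12\int|\nabla\psi|^2\Big\}=1-2\eta^2\sum_{l\in\mathbb Z^d\setminus\{0\}}|\hat\xi_l|^2\frac{l_j^2}{|l|^2}.
$$
Averaging over $j$ yields $a\ge1-2\eta^2/d$.

\emph{Weak convergence.} Under $\pi_k$, the process $X$ converges in law to the solution of $\de X_t=ab_0(X_t)\de t+\sqrt a\,\de W_t$ with $X_0\sim\pi_0$, which is the null process run at speed $a$. This is classical \cite{BLP,PS}, and we recall the argument. Let $\psi_j$ be the minimizer for the $j$th basis vector, and put $\psi=(\psi_j)$ and $\Gamma=I+\nabla\psi$. Then $\int r\Gamma=\int r\Gamma\Gamma'=A$. The process $Y=X+k^{-1}\psi(kX)$ satisfies
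$$\de Y_t=\Gamma(kX_t)\{b_0(X_t)\,\de t+\de W_t\},$$
which gives tightness. For smooth periodic $F$ with $\int rF=0$, solve $\dv(r\nabla\Phi)=2rF$ on $\mathbb T^d$. It\^o's formula for $k^{-2}\Phi(kX)$ shows that $\int_0^tF(kX_s)\de s\to0$ in probability, locally uniformly in $t$. Applied to the entries of $\Gamma-A$ and $\Gamma\Gamma'-A$, this identifies the drift and the bracket of every limit.

\emph{Total variation.} Write the transition density on $\re^d$ as $q_k(t,x,y)\pi_k(y)$. The kernel $q_k$ is symmetric in $(x,y)$. In $(t,y)$ it is a nonnegative solution of $\pi_k\partial_tq=\frac12\dv(\pi_k\nabla q)$ with $\int q\pi_k\,\de y=1$. Such solutions satisfy the parabolic Harnack inequality and a H\"older estimate on compact cylinders. The constants depend only on the cylinder and on local upper and lower bounds for $\pi_k$ \cite{Mo,SC}.

The kernels $q_k(\Delta,\cdot,\cdot)$ are therefore locally bounded and equicontinuous. By the weak convergence, they converge locally uniformly to the null kernel $q$ at time $a\Delta$. The density of $\bP_{\pi_k}^\Delta$ is
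$$z_k^{-n-1}\prod_{i=0}^nr(kx_i)\ \prod_{i=0}^n\pi_0(x_i)\ \prod_{i=1}^nq_k(\Delta,x_{i-1},x_i).$$
By Weyl's equidistribution theorem, for almost every $(x_0,\dots,x_n)$,
\begin{equation}\label{weyl}
\frac1M\sum_{k=M+1}^{2M}\prod_{i=0}^nr(kx_i)\longrightarrow1 .
\end{equation}
So the mixture densities converge almost everywhere to the density of $\bP_{\pi_0}^{a\Delta}$, and Scheff\'e's lemma applies.
\end{proof}

\begin{lemma}\label{lem:clock}
If $\Delta\le\tau_0$ and $a\in[1/4,1]$, the total variation distance between $\bP_{\pi_0}^{a\Delta}$ and $\bP_{\pi_0}^\Delta$ is at most $C(1-a)\sqrt{nd}$.
\end{lemma}

\begin{proof}
For $\lambda\in[1/2,1]$, a null transition of duration $\lambda^2\Delta$ from $x$ ends at $x+\sqrt\Delta\,Y_1$, where
$$Y_s=\lambda^2\sqrt\Delta\int_0^sb_0(x+\sqrt\Delta\,Y_t)\,\de t+\lambda(B_s+sz),\qquad0\le s\le1 .$$
Here $B$ is a Brownian bridge and $z$ is an independent standard Gaussian vector. Fix $x$ and $B$. The Jacobian $G_s:=\partial_zY_s$ solves
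\begin{equation}\label{jac}
G_s=\lambda sI+\lambda^2\Delta\int_0^s\nabla b_0(x+\sqrt\Delta\,Y_t)\,G_t\,\de t .
\end{equation}
As $K\Delta\le1/4$, the operator norm of $G_1-\lambda I$ is at most $\lambda/2$. Hence $z\mapsto Y_1$ is a diffeomorphism. Put $v:=G_1^{-1}\partial_\lambda Y_1$. By a change of variables, the score in $\lambda$ of the conditional density of $Y_1$, evaluated at $Y_1(z)$, is $z\cdot v-\dv_zv$.

Let $\mathcal N:=|b_0(x)|+\sup_s|B_s+sz|$. Gronwall's lemma bounds $|Y_s|$, $|\partial_\lambda Y_s|$ and $|v|$ by $C\mathcal N$. Let a dot denote the derivative in the direction $(1,-v)$ of the variables $(\lambda,z)$, so that $|\dot Y_s|\le C\mathcal N$. Differentiating $G_1v=\partial_\lambda Y_1$ in $z$ gives $G_1\nabla_zv=\dot G_1$. Since $b_0$ is a gradient, the derivative of $\nabla b_0$ in a direction $e$ is $\nabla^2(e\cdot b_0)$. Differentiating \eqref{jac} and using $A_1$, we find $|\dot G_1|\le C(\sqrt d+\mathcal N)$.

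By Gaussian integration by parts, the score has conditional mean zero. Its second moment is at most $E|v|^2+E|\nabla_zv|^2$, which is at most $Cd$ when $x\sim\pi_0$.

Now add the $n$ bridges to the observations, which can only increase the distance. For every $\lambda$ the chain has invariant density $\pi_0$, and the total score is a sum of $n$ martingale differences. Its $L^1$ norm is thus at most $C\sqrt{nd}$. Integration over $\lambda\in[\sqrt a,1]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
For $\tau\in[\tau_0/2,\tau_0]$, Theorem \ref{thm:main} shows that $\DD$ measures a quantity $\theta\ge c\chi^2$ with precision $\sqrt{d/T}$. This gives (i).

For (ii), take $\eta^2=\kappa\min(1,\sqrt{d/n})$ with $\kappa\le1/16$. For large $M$, the mixture in Lemma \ref{lem:hom} charges only alternatives with $\chi^2\ge\eta^2/5$. By Lemma \ref{lem:clock}, its limiting distance from $\bP_{\pi_0}^\Delta$ is at most $C(\eta^2/d)\sqrt{nd}\le C\kappa$. Every test therefore has risk at least $1-C\kappa$.
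\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:no}]
Take $\eta=1/4$ in Lemma \ref{lem:hom}, so that $\pi_k\in\mathcal H$ for large $k$. Claim (i) follows from \eqref{weyl} and Scheff\'e's lemma. For (ii), take $\beta^2=1/a$. The sample then has law $\bP_{\pi_k}^{\Delta/a}$, and the mixtures of these laws converge to $\bP_{\pi_0}^\Delta$.

For (iii), note that $w_k=\pi_k/\pi_0-1$ tends weakly to zero in $L^2(\pi_0)$, and $\lim\|w_k\|_0^2\ge1/64$. If $M$ is large and $M'$ is much larger, then $\|w_k-w_l\|_0>1/10$ for all $k\in(M,2M]$ and $l\in(M',2M']$. An estimator with error below $1/20$ would distinguish the two corresponding mixtures. These are arbitrarily close in total variation, which gives the claim.
\end{proof}

From now on the constants may depend on $d$, $b_0$, $s$ and $R$. In the cases covered by Theorem \ref{thm:freq}, $\cL_0$ has eigenvalues $0=\mu_0<\mu_1\le\mu_2\le\dots$, with orthonormal eigenfunctions $f_j$. On $\mathbb T^d$, comparison with the Laplacian gives $\mu_j\asymp j^{2/d}$. On $\re$, the operator $\cL_0$ is unitarily equivalent to a Schr\"odinger operator with potential $\frac12(b_0^2+\partial_xb_0)\ge cx^2-C$, so that $\mu_j\ge cj$. By $A_3$ and the min--max principle, the eigenvalues of $\cL$ satisfy $\lambda_j\ge\mu_j/K^2$.

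Put $w_j:=\langle w,f_j\rangle_0=\pi(f_j)$ for $j\geq1$, and
$$
\mathcal J_\tau:=\{j\ge1:\mu_j\le1/\tau\},\qquad S_\tau^2:=1+\sum_{j\in\mathcal J_\tau}\mu_j^{-2},\qquad\theta_p(\pi):=\sum_{j\in\mathcal J_\tau}\mu_j^pw_j^2\quad(p=0,1).
$$
Then $S_\tau\le C$ on $\re$ and on $\mathbb T^d$ with $d\le3$. We have $S_\tau\le C\sqrt{\log(1/\tau)}$ on $\mathbb T^4$, and $S_\tau\le C\tau^{1-d/4}$ on $\mathbb T^d$ with $d\ge5$.

Let $\hat w_j^{(1)}$ and $\hat w_j^{(2)}$ be the averages of $f_j$ over the first and the last $\lfloor n/3\rfloor+1$ observations. The projection statistic is
$$\mathbb U_p:=\sum_{j\in\mathcal J_\tau}\mu_j^p\,\hat w_j^{(1)}\hat w_j^{(2)} .$$

\begin{lemma}\label{lem:proj}
Let $\Delta\le\tau\le\tau_0$. As $T\to\infty$, the total variation distance between the law of $(\hat w^{(1)},\hat w^{(2)})$ and the product of its marginals tends to zero, uniformly in $\pi\in\cP$, $\Delta$ and $\tau$. Under the product law, $\mathbb U_p$ measures $\theta_p$ with precision $\tau^{-p}S_\tau/T$.
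\end{lemma}

\begin{proof}
The two blocks are separated by a time $t\ge T/3$. By the Markov property, the distance is at most that between the law of $(X_0,X_t)$ on $\mathbb X^2$ and $\pi\otimes\pi$. The latter is at most $(\sum_{j\ge1}e^{-2t\lambda_j})^{1/2}$, which tends to zero uniformly.

Let $\Sigma$ be the covariance matrix of $(\hat w_j^{(1)})_{j\in\mathcal J_\tau}$. The map $\Pi:(\gamma_j)\mapsto\sum_j\gamma_j(f_j-w_j)$ takes values in the centered elements of $L^2(\pi)$ and has norm at most $\sqrt K$. By \eqref{markov},
$$\Sigma\le C\,\Pi^*\big(n^{-1}+(T\cL)^{-1}\big)\Pi .$$
By the min--max principle, the $j$th largest eigenvalue of $\Sigma$ is at most $C(n^{-1}+(T\lambda_j)^{-1})$. This is at most $C/(T\mu_j)$, because $\mu_j\le1/\Delta$. Under the product law, $\mathbb U_p$ has mean $\theta_p$ and variance at most
$$
2\|\Sigma\|_{\rm op}\sum_{j\in\mathcal J_\tau}\mu_j^{2p}w_j^2+\tau^{-2p}\tr\Sigma^2\le C\,\frac{\tau^{-p}\theta_p}{T}+C\,\frac{\tau^{-2p}S_\tau^2}{T^2},
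$$
as required.
\end{proof}

The last lemma applies Ingster's random sign construction \cite{IS} to the continuous path. Fix a nonzero $\gamma\in C_c^\infty((0,1)^d)$ with $\int\gamma=0$ and $|\gamma|\le1$. For an integer $k\ge1$ and $j\in\{0,\dots,k-1\}^d$ put $\gamma_j(x):=\gamma(kx-j)$. For $\eta>0$ and a vector $\varepsilon=(\varepsilon_j)$, let $\pi_\varepsilon$ be the density on $\mathbb T^d$ proportional to $\pi_0\exp(2\eta\sum_j\varepsilon_j\gamma_j)$.

\begin{lemma}\label{lem:bumps}
Let $\mathbb X=\mathbb T^d$ with $d\ge3$, and suppose that
\begin{equation}\label{bumpcond}
\varrho:=\eta^2k^2\le\kappa\min\{1,\ k^{d/2}/T,\ k/\sqrt T\}.
\end{equation}
If $\kappa$ is small enough, every vector of signs $\varepsilon$ satisfies $\pi_\varepsilon\in\cP$, $\chi^2(\pi_\varepsilon)\asymp\eta^2$ and $D(\pi_\varepsilon)\asymp\varrho$. The average over $\varepsilon$ of the laws of $(X_t)_{t\le T}$ is within total variation distance $C\kappa^{1/4}$ of the null law.
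\end{lemma}

\begin{proof}
We have $\eta\le\sqrt\kappa$. The first claims hold because the $\gamma_j$ have disjoint supports and zero integral, and $\pi_0$ is bounded above and below. At a cost $C\eta$ in total variation, we may start all processes from $\pi_0$.

The likelihood ratio $Z_\varepsilon$ is then the Girsanov exponential of $u_\varepsilon=\eta\sum_j\varepsilon_j\nabla\gamma_j$. For two sign vectors $\varepsilon,\tilde\varepsilon$,
$$Z_\varepsilon Z_{\tilde\varepsilon}=Z_{\varepsilon+\tilde\varepsilon}\exp\int_0^T(u_\varepsilon\cdot u_{\tilde\varepsilon})(X_t)\,\de t .$$
Put $\nu:=\pi_0\exp(2\eta\sum_j(\varepsilon_j+\tilde\varepsilon_j)\gamma_j)$ and $F:=(u_\varepsilon\cdot u_{\tilde\varepsilon})\nu$. The Feynman--Kac formula and the spectral theorem give
$$
E_0[Z_\varepsilon Z_{\tilde\varepsilon}]\le(1+C\eta)e^{T\Lambda},\qquad\Lambda:=\sup_f\frac{\int Ff^2-\frac12\int\nu|\nabla f|^2}{\int\nu f^2}.
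$$
Let $\|F\|_*:=\sup\{\int Ff:\int f=0,\ \int|\nabla f|^2\le1\}$, which is a Hilbert seminorm, and let $\bar f:=\int f$. Since $|F|\le C\kappa$, the Poincar\'e inequality bounds the numerator of $\Lambda$, for small $\kappa$, by
$$\bar f^{\,2}\Big|\int F\Big|+2|\bar f|\,\|F\|_*\|\nabla f\|_{L^2}-c\|\nabla f\|_{L^2}^2 .$$
The denominator is at least $c\bar f^{\,2}$. Hence $\Lambda\le C(|\int F|+\|F\|_*^2)$.

Now let all the signs be independent and uniform. Then $F=\sum_jF_j$, where the functions
$$F_j=\eta^2\varepsilon_j\tilde\varepsilon_j|\nabla\gamma_j|^2\,\pi_0\,e^{2\eta(\varepsilon_j+\tilde\varepsilon_j)\gamma_j}$$
are independent, bounded by $C\varrho$ and supported in disjoint cubes of side $1/k$. Their means are $\eta^2|\nabla\gamma_j|^2\pi_0\sinh^2(2\eta\gamma_j)$, so that $|EF|\le C\varrho\eta^2=C\varrho^2/k^2$. By the Sobolev inequality, $\|F_j\|_*\le C\|F_j\|_{L^{2d/(d+2)}}\le C\varrho k^{-(d+2)/2}$. Condition \eqref{bumpcond} thus gives
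$$
T\Big|\int EF\Big|+T\|EF\|_*^2+T^2\sum_j\max\Big(\int F_j\Big)^2+T\sum_j\max\|F_j\|_*^2\le C\kappa^2,
$$
where the maxima are over the signs.

It follows that $T|\int F|$ and $\sqrt T\|F\|_*$ have mean at most $C\kappa$. By the bounded differences inequality, each exceeds $C\kappa(1+t)$ with probability at most $e^{-t^2}$, for all $t>0$. Hence $Ee^{T\Lambda}\le1+C\kappa$ for small $\kappa$. The averaged likelihood ratio therefore has null variance at most $C\sqrt\kappa$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freq}]
\emph{Upper bounds.} Let $t_*:=T^{-1}$ for $d\le4$ and $t_*:=T^{-2/(d-2)}$ for $d\ge5$. Let $\tau$ be the smallest multiple of $\Delta$ that is at least $t_*$. For large $T$ we have $\tau\le\tau_0$, $\tau\asymp\Delta+t_*$ and $T\tau\ge1$. By \eqref{equiv},
$$\chi^2(\pi)=\sum_{j\ge1}w_j^2\le\theta_0(\pi)+C\tau D_\tau(\pi).$$
By Theorem \ref{thm:main}, $\DD$ measures a quantity equivalent to $D_\tau$ with precision $(T\tau)^{-1/2}$. Reject $H_0$ when either $\DD$ or $\mathbb U_0$ exceeds a large multiple of its precision. By Lemma \ref{lem:proj}, for large $T$ the risk is at most $\alpha$ against
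$$\chi^2(\pi)\ge C_\alpha\big(S_\tau/T+\sqrt{\tau/T}\big).$$
Since $\sqrt{\Delta/T}=n^{-1/2}$, the bounds on $S_\tau$ give the stated rates.

\emph{Lower bounds.} It is enough to treat each term of the rate separately. The term $n^{-1/2}$ is Theorem \ref{thm:dim}(ii). For the term $T^{-1}$, take $\pi$ proportional to $\pi_0e^{\eta f}$, with a fixed nonconstant $f\in C_b^\infty$ and $\eta^2=\kappa/T$. Then $\chi^2(\pi)\asymp\eta^2$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the paths is at most $C\eta^2(1+T)\le C\kappa$.

For $d\ge5$, apply Lemma \ref{lem:bumps} with $k=\lceil T^{1/(d-2)}\rceil$ and equality in \eqref{bumpcond}. The minimum there is of order $k/\sqrt T$, so that $\eta^2\asymp\kappa/(k\sqrt T)\asymp\kappa T^{-d/(2d-4)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
Put $t_*:=T^{-4/(4s+d_*)}$, so that the claimed rate is $t_*^s$.

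\emph{Upper bound.} Choose a multiple $\tau$ of $\Delta$ in $[t_*,2t_*]$. The function $f=\log(\pi/\pi_0)$ is bounded by $\log K$ and has gradient $2u$, so $\|f\|_{H^{1+s}}\le C$. Moser's composition estimate states that $\|e^f-1\|_{H^{1+s}}\le C\|f\|_{H^{1+s}}$, with a constant depending on $f$ only through $\sup|f|$ \cite[Chapter 2]{BCD}. Since $\cL_0$ is elliptic with smooth coefficients, we get $\sum_j\mu_j^{1+s}w_j^2\le C$. Together with \eqref{equiv}, this gives
$$D(\pi)\le C\sum_{j\ge1}\mu_jw_j^2\le C\theta_1(\pi)+C\tau^s,\qquad\theta_1(\pi)\le CD_\tau(\pi).$$
If $d\le4s+4$, use $\mathbb U_1$. By Lemma \ref{lem:proj} its precision is at most $C\tau^{-d/4}/T\asymp t_*^s$. If $d>4s+4$, use $\DD$. Then $T\tau\asymp t_*^{-2s}$, and its precision is $(T\tau)^{-1/2}\asymp t_*^s$. In both cases the risk against $D(\pi)\ge C_\alpha t_*^s$ is at most $\alpha$ for large $T$.

\emph{Lower bound.} Take $k=\lceil t_*^{-1/2}\rceil$ and $\varrho=\kappa t_*^s$. Since $T^{-1}=t_*^{s+d_*/4}$, the inequality $d\ge d_*$ gives $k^{d/2}/T\ge t_*^s$, and the inequality $d_*\le4s+4$ gives $k/\sqrt T\ge t_*^s$. Thus \eqref{bumpcond} holds. By interpolation between integer orders,
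$$\|u_\varepsilon\|_{H^s}\le C\eta k^{1+s}\le C\sqrt\kappa\le R$$
for small $\kappa$. The densities $\pi_\varepsilon$ therefore lie in the class, and Lemma \ref{lem:bumps} completes the proof.
\end{proof}

\end{document}
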